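\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Single-call stochastic proximal methods need\\ as many stepsizes as there are dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant stepsize $\gamma$, the stochastic proximal point method is guaranteed to approach the optimal value only up to an error proportional to $\gamma$. We ask whether any other use of proximal steps can remove this error. We minimize an expectation of convex $B$-Lipschitz functions on $\R^m$, with a minimizer in a known ball, by arbitrary methods that observe only proximal points of the sampled functions and take their stepsizes from a prescribed set. If each sample is queried once, we prove that the minimax error tends to zero if and only if the set has at least $m$ elements. With fewer, two problems with different minimizers give identically distributed answers to every query, and such pairs also exist among smooth strongly convex problems. We also determine the exact dimension-free limit of accuracy when the smallest stepsize is $\gamma$ and each sample is queried $k$ times. As the radius of the ball grows, it tends to $\gamma B^2/(4\theta_k^2)$, where $\theta_1=1$ and $\theta_k\sim k/2$ is Nesterov's sequence. Thus, uniformly in the dimension and the radius, the term $\gamma B^2/2$ in Necoara's analysis can be halved by a single-call method, and cannot be reduced further.
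\end{abstract}

\section{Introduction}
Stochastic proximal methods replace the gradient step on a sampled function by a proximal step, which makes them less sensitive to the choice of the stepsize \cite{AsiDuc,Ber,PatNec}. Necoara \cite{Nec} analyzed the stochastic proximal point (SPP) and stochastic proximal gradient (SPG) algorithms in a common framework, where a term of the objective may be known only through sampled proximal operators. For a constant stepsize $\gamma$ and $B$-Lipschitz samples, his bounds contain a term that does not decrease with the number of iterations: $\gamma B^2/2$ in function values, and $\mathcal{O}(\gamma B^2/\mu)$ in squared distance when the objective has quadratic growth with constant $\mu$. For sampled gradients the analogous term is caused by variance, and large minibatches remove it. For sampled proximal points they do not, because the mean of proximal operators is in general not the proximal operator of the mean.

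This bias is well understood for particular algorithms. Averaging proximal steps minimizes the proximal average, which is within $\gamma B^2/2$ of the objective \cite{Yu}. In federated optimization the same effect gives FedProx incorrect fixed points \cite{PatWai}, and a sharp trade-off between bias and conditioning was recently found for deterministic aggregation of a fixed local update \cite{Wan}. Variance-reduced proximal methods converge with a constant stepsize, but they use gradients or revisit the terms of a finite sum \cite{Def,RicSadDem}. Richardson--Romberg extrapolation over several stepsizes reduces the bias of stochastic gradient descent on smooth problems \cite{DieDurBac}. On the negative side, the impossibility theorems for resolvent splitting \cite{MalTam,Ryu} concern schemes that combine resolvents linearly, while the lower bounds of \cite{WooSre} allow all stepsizes and tend to zero with the number of calls. These results do not decide whether an arbitrary method with unlimited samples can correct the bias, and we know of no earlier result that does.

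In this paper we answer this question for methods that observe only sampled proximal points. With one call per sample, Lipschitz convex problems on $\R^m$ can be solved to arbitrary accuracy exactly when at least $m$ distinct stepsizes are available (Corollary \ref{cor:threshold}). The size of the stepsizes plays no role: any $m$ large ones suffice, and any $m-1$ small ones do not. For a constant stepsize, no such method improves the order $\gamma B^2$ when $m\ge2$ and the minimizer may be at distance $\gamma B$, or the order $\gamma B^2/\mu$ when $m\ge3$ and $\gamma\mu\le1$. We then allow $k$ calls per sample and all stepsizes above $\gamma$, and find the exact limit of accuracy for large dimension and large initial distance.

Both halves of the threshold come from the fact that $\det(I+\gamma\nabla^2f)$ is a polynomial of degree at most $m$ in $\gamma$. This is the Steiner formula for Hessian measures \cite{ColHug,ColLudMus}. Our main construction turns it into a pair of indistinguishable problems, by applying Cramer's rule in a convolution algebra of measures. For $k$ calls we use G\"uler's accelerated proximal method \cite{Gul} with the tight analysis of \cite{BarTayBac}. Its exact optimality for minimizing one deterministic function was proved in \cite{JanGupRyu}. What is new here is that the same constant bounds the accuracy for the stochastic problem, even with a number of samples exponential in the dimension.

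\medskip
\noindent\textit{Content}: The rest of this section fixes the problem and the class of methods. Section 2 treats one call per sample in a fixed dimension. Section 3 treats dimension-free accuracy and several calls per sample.

\subsection{Problem formulation}
We consider the problem:
\begin{equation}\label{eq:problem}
F^*=\min_{x\in\R^m}F(x),\qquad F(x)=\E[f(x,\xi)]+g(x),
\end{equation}
where $f(\cdot,\xi):\R^m\to\R$ is convex and $f(x,\cdot)$ is integrable. The regularizer $g$ is deterministic and known. We take $g=0$, except in Theorem \ref{th:growth} and the discussion after it. The unknown term is accessed through:
\[
\prox_{\gamma f(\cdot,\xi)}(z)=\arg\min_{x}\ f(x,\xi)+\frac1{2\gamma}\|x-z\|^2 .
\]
The word \emph{stepsize} always refers to the parameter $\gamma$ of this operator. We write $\ball$ for the closed Euclidean unit ball.

\subsection{Main assumptions}
Fix $B,R>0$, a nonempty set $\Gamma\subset(0,\infty)$ and an integer $k\ge1$.

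\begin{assumption}\label{as:problem}
Every $f(\cdot,\xi)$ is $B$-Lipschitz, $g=0$, and $F$ has a minimizer $x^*\in R\ball$.
\end{assumption}

\begin{assumption}\label{as:method}
The method processes i.i.d.\ samples $\xi_0,\dots,\xi_{T-1}$ in order. For each $\xi_t$ it makes $k$ calls. In a call it chooses $z\in\R^m$ and $\lambda\in\Gamma$ and receives $\prox_{\lambda f(\cdot,\xi_t)}(z)$, and it receives nothing else about $\xi_t$. The queries and the output $\hat x_T$ are measurable functions of the earlier answers and of an independent random seed.
\end{assumption}

\noindent We call this a \emph{$(\Gamma,k)$-method}. Its memory and computation are unrestricted. The minimax error is:
\[
\risk_T(m,\Gamma,k)=\inf\ \sup\ \E[F(\hat x_T)-F^*],
\]
with the infimum over $(\Gamma,k)$-methods and the supremum over problems satisfying Assumption \ref{as:problem}. It is nonincreasing in $T$. Lower bounds pass to higher dimensions by adding variables on which $f$ does not depend.

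\medskip
\noindent\textbf{Example 1} [Constant stepsize]: The SPP iteration $x_{t+1}=\prox_{\gamma f(\cdot,\xi_t)}(x_t)$, $x_0=0$, is a $(\{\gamma\},1)$-method. The analysis in \cite{Nec} uses the stochastic bounded gradient condition:
\begin{equation}\label{eq:sbg}
\E\big[\|\nabla f(x,\xi)+\nabla g(x)\|^2\big]\le \mathcal B^2+L(F(x)-F^*),
\end{equation}
which under Assumption \ref{as:problem} holds with $\mathcal B=B$ and $L=0$. For the average of the iterates, \cite[Section 2.3]{Nec} gives:
\begin{equation}\label{eq:nec}
\E[F(\hat x_T)-F^*]\le\frac{R^2}{2\gamma T}+\frac{\gamma B^2}{2}.
\end{equation}

\noindent\textbf{Example 2} [Corrections of SPP]: Adding momentum, relaxation or averaging over fresh minibatches to SPP still gives a $(\{\gamma\},1)$-method. Restarts and Richardson--Romberg extrapolation give $(\Gamma,1)$-methods, where $\Gamma$ is the set of stepsizes used.

\subsection{Preliminaries}
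Let $\phi:\R^m\to\R$ be convex and $\gamma>0$. The map
\[
J_\phi(z)=\big(\prox_{\gamma\phi}(z),\ (z-\prox_{\gamma\phi}(z))/\gamma\big)
\]
is Minty's parametrization of the graph of $\partial\phi$, and its inverse is $(x,u)\mapsto x+\gamma u$. Let $M_\gamma[\phi]$ be the image of Lebesgue measure under $J_\phi$. On each compact subset of $\R^{2m}$ its mass is bounded uniformly in $\phi$. For $w,v\in\R^m$ put $\phi^{w,v}(x)=\phi(x-w)+\ip vx$.

\begin{lemma}\label{lem:measure}
The measure $M_\gamma[\phi^{w,v}]$ is the translate of $M_\gamma[\phi]$ by $(w,v)$. If $\nabla\phi$ is Lipschitz, then for every integrable $\psi$:
\begin{equation}\label{eq:steiner}
\int\psi\,dM_\gamma[\phi]=\int\psi(x,\nabla\phi(x))\det(I+\gamma\nabla^2\phi(x))\,dx .
\end{equation}
\end{lemma}
\begin{proof}
The graph of $\partial\phi^{w,v}$ is that of $\partial\phi$ translated by $(w,v)$. Hence $J_{\phi^{w,v}}(z)=(w,v)+J_\phi(z-w-\gamma v)$, which gives the first claim. Formula \eqref{eq:steiner} is the bi-Lipschitz change of variables $z=x+\gamma\nabla\phi(x)$.
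\end{proof}

\noindent We call two random convex functions $f^+,f^-$ \emph{$\Gamma$-indistinguishable} if $\prox_{\gamma f^+(\cdot,\xi)}(z)$ and $\prox_{\gamma f^-(\cdot,\xi)}(z)$ have the same law for every $z\in\R^m$ and $\gamma\in\Gamma$. We denote the corresponding objectives by $F^\pm$.

\begin{lemma}\label{lem:twopoint}
Let $f^\pm$ be $\Gamma$-indistinguishable. Then the output of any $(\Gamma,1)$-method has the same law on both problems. Moreover, for $v\in\R^m$ and $a,\lambda>0$, the functions $f^\pm(x,\xi)-\ip vx$ are $\Gamma$-indistinguishable, and the functions $(a^2/\lambda)f^\pm(x/a,\xi)$ are $\lambda\Gamma$-indistinguishable.
\end{lemma}
\begin{proof}
Given the seed and the earlier answers, the next query is fixed and the next sample is fresh. The next answer therefore has the same conditional law on both problems, and the first claim follows by induction. The proximal points of the two transformed functions, with stepsizes $\gamma$ and $\lambda\gamma$ respectively, are $\prox_{\gamma f^\pm}(z+\gamma v)$ and $a\prox_{\gamma f^\pm}(z/a)$.
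\end{proof}

\noindent We will also use that a convolution of finitely many nonzero continuous functions with compact support is nonzero. Indeed, their Fourier transforms are nonzero real-analytic functions, and so is the product.

\section{Stochastic proximal methods with one call per sample}
We first show that fewer than $m$ stepsizes do not determine the minimizer. We then give a convergent method with $m$ stepsizes, and finally return to the constant stepsize.

\subsection{Indistinguishable problems}
Fix stepsizes $\gamma_1,\dots,\gamma_n$ and convex functions $\phi_0,\dots,\phi_{n+1}$ that have Lipschitz gradients and coincide outside a compact set. For $1\le i\le n$ and $1\le j\le n+1$ define:
\[
N_{ij}=M_{\gamma_i}[\phi_j]-M_{\gamma_i}[\phi_0],\qquad
\nu_{ij}=\det(I+\gamma_i\nabla^2\phi_j)-\det(I+\gamma_i\nabla^2\phi_0).
\]
By \eqref{eq:steiner}, $N_{ij}$ is a finite signed measure with compact support in $\R^{2m}$, and its marginal in $x$ has density $\nu_{ij}$. Finite signed measures with compact support form a commutative ring under convolution. We write $\det_*$ for the determinant over this ring, identify a function with the measure having that density, and set:
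\[
\pi_j=(-1)^{j+1}\det\nolimits_*(N_{il})_{i\le n,\ l\ne j},\qquad
Z=\sum_{j=1}^{n+1}|\pi_j|(\R^{2m}),
\]
\[
D=\det\nolimits_*\begin{pmatrix}
\phi_1-\phi_0&\cdots&\phi_{n+1}-\phi_0\\
\nu_{11}&\cdots&\nu_{1,n+1}\\
\vdots&&\vdots\\
\nu_{n1}&\cdots&\nu_{n,n+1}
\end{pmatrix}.
\]
The next lemma uses the cofactors $\pi_j$ as the distribution of a random shift $w$ and tilt $v$.

\begin{lemma}\label{lem:cofactor}
If $D\not\equiv0$, then $Z>0$ and there are $\{\gamma_1,\dots,\gamma_n\}$-indistinguishable $f^\pm$ with $F^+-F^-=D/Z$. Every sample has the form $\phi_l^{w,v}$, with $0\le l\le n+1$ and $(w,v)$ in the support of some $\pi_j$.
\end{lemma}
\begin{proof}
Let $\bar\pi_j$ be the first marginal of $\pi_j$. Taking marginals respects convolution, so expansion along the first row gives $D=\sum_j(\phi_j-\phi_0)*\bar\pi_j$. In particular $Z>0$. Expanding in the same way a determinant with a repeated row, we get:
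\begin{equation}\label{eq:cramer}
\sum_{j=1}^{n+1}N_{ij}*\pi_j=0\qquad(i=1,\dots,n).
\end{equation}
Let $\pi_j=\pi_j^+-\pi_j^-$ be the Jordan decomposition. Draw $\xi=(j,\sigma,w,v)$, with $\sigma\in\{+,-\}$, from the probability distribution $\pi_j^\sigma(dw,dv)/Z$, and put:
\[
\big(f^+(\cdot,\xi),f^-(\cdot,\xi)\big)=
\begin{cases}(\phi_j^{w,v},\phi_0^{w,v})&\text{if }\sigma=+,\\ (\phi_0^{w,v},\phi_j^{w,v})&\text{if }\sigma=-.\end{cases}
\]
Then $f^+(x,\xi)-f^-(x,\xi)=\sigma\,(\phi_j-\phi_0)(x-w)$, which has expectation $D(x)/Z$. By Lemma \ref{lem:measure} and \eqref{eq:cramer}:
\[
\E\,M_{\gamma_i}[f^+(\cdot,\xi)]-\E\,M_{\gamma_i}[f^-(\cdot,\xi)]=\frac1Z\sum_jN_{ij}*\pi_j=0 .
\]
Integrating $\psi_1(x+\gamma_iu)\psi_2(x)$, where $\psi_1,\psi_2$ are continuous with compact support, we obtain:
\[
\int\psi_1(z)\,\E\big[\psi_2(\prox_{\gamma_if^+(\cdot,\xi)}(z))-\psi_2(\prox_{\gamma_if^-(\cdot,\xi)}(z))\big]\,dz=0 .
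\]
The expectation is continuous in $z$ and $\psi_1$ is arbitrary, so the expectation vanishes at every $z$. As $\psi_2$ is also arbitrary, the two laws agree.
\end{proof}

\noindent It remains to make $D$ nonzero. Fix a $C^\infty$ function $b$ with compact support in the open unit ball such that $\|\nabla^2b\|\le1/2$ and $\nabla^2b(0)=\epsilon_0I$ for some $\epsilon_0>0$. Then also $\|\nabla b\|\le1/2$. For $1\le K\le\infty$ let $h_K$ be the Huber function, equal to $\|x\|^2/2$ on $K\ball$ and to $K\|x\|-K^2/2$ elsewhere. For $|t|\le1$ the function $h_K+tb$ is convex with Lipschitz gradient. For finite $K$ it is $K$-Lipschitz, being convex and bounded above by $K\|x\|$ plus a constant.

\begin{theorem}[Fewer than $m$ stepsizes do not suffice]\label{th:lower}
Let $|\Gamma|<m$ and $\gamma=\min\Gamma$. There is $c>0$, depending only on the set $\Gamma/\gamma$, such that:
\[
\risk_T(m,\Gamma,1)\ge c\min\{\gamma B^2,\ R^2/\gamma\}\qquad\forall\,T\ge1 .
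\]
There is also a $\Gamma$-indistinguishable pair of problems with different minimizers whose samples are $C^\infty$ and satisfy $\frac12I\preceq\nabla^2f^\pm(x,\xi)\preceq\frac32I$ on $\R^m$.
\end{theorem}
\begin{proof}
Write $\Gamma=\{\gamma_1,\dots,\gamma_n\}$. We may assume $m=n+1$. (For the second claim, add half the squared norm of any further variables.) We apply Lemma \ref{lem:cofactor} to $\phi_j=h_K+t_jb$, where $t_j=j/m$ and $j=0,\dots,m$. Note that $N_{ij}$, $\pi_j$ and $D$ do not depend on $K$.

Let $s_l(x)$ be the $l$th elementary symmetric function of the eigenvalues of $\nabla^2b(x)$, and let $\tau_i=\gamma_i/(1+\gamma_i)$. Since $\nabla^2h_K=I$ on the support of $b$:
\[
\nu_{ij}=(1+\gamma_i)^m\big(\det(I+\tau_it_j\nabla^2b)-1\big)=(1+\gamma_i)^m\sum_{l=1}^m\tau_i^l\,s_l\,t_j^l .
\]
The matrix defining $D$ is therefore a product of two $m\times m$ matrices. The left factor has first row $(b,0,\dots,0)$ and remaining rows $((1+\gamma_i)^m\tau_i^ls_l)_{l=1}^m$. The right factor is the scalar matrix $(t_j^l)_{l,j}$. Hence:
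\begin{equation}\label{eq:D}
D=\prod_{i=1}^{m-1}(1+\gamma_i)^m\ \det(\tau_i^l)_{1\le i\le m-1,\ 2\le l\le m}\ \det(t_j^l)_{1\le l,j\le m}\ \ b*s_2*\cdots*s_m .
\end{equation}
Both scalar determinants are of Vandermonde type with distinct positive nodes, so they are nonzero. Also $s_l(0)=\binom ml\epsilon_0^l\ne0$. Thus $D$ is a nonzero smooth function with compact support, and there is a point $\bar x$ with $\nabla D(\bar x)\ne0$.

Choose $r>0$ such that $\|\bar x\|\le r$ and $\|w\|,\|v\|\le r$ on the supports of all $\pi_j$, and take $K\ge4r+1$. Since $\|\nabla\phi_j(x)\|\le\|x\|+1/2$, the vector $\bar v=\nabla F^-(\bar x)$ has norm at most $3r+1/2$. Subtract $\ip{\bar v}x$ from all samples of both problems, keeping the notation $f^\pm,F^\pm$. The pair remains indistinguishable. Both objectives are coercive, because $\|v-\bar v\|\le4r+1/2<K$. Both are strongly convex near $\bar x$, because $\|\bar x-w\|\le2r<K$. Finally:
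\[
\nabla F^-(\bar x)=0,\qquad\nabla F^+(\bar x)=\nabla D(\bar x)/Z\ne0 .
\]
So $\bar x$ is the only minimizer of $F^-$, and it does not minimize $F^+$. The choice $K=\infty$ proves the second claim.

For the first claim, carry out the construction for the set $\Gamma/\gamma$, with $K=4r+1$. The samples are $2K$-Lipschitz, and both objectives have minimizers in some ball $R_1\ball$. By coercivity and the absence of a common minimizer:
\[
c_0:=\min_x\big\{(F^+(x)-\min F^+)+(F^-(x)-\min F^-)\big\}>0 .
\]
Now use the samples $(a^2/\gamma)f^\pm(x/a,\xi)$ with $a=\min\{\gamma B/(2K),R/R_1\}$. They satisfy Assumption \ref{as:problem} and are $\Gamma$-indistinguishable. By Lemma \ref{lem:twopoint}, the expected errors of any $(\Gamma,1)$-method on the two problems add up to at least $c_0a^2/\gamma$.
\end{proof}

\subsection{Extrapolated stochastic proximal point (E-SPP)}
We now take $m$ distinct stepsizes $\gamma_1,\dots,\gamma_m$. The Lagrange weights $\omega_i=\prod_{l\ne i}\gamma_l/(\gamma_l-\gamma_i)$ satisfy $\sum_i\omega_ip(\gamma_i)=p(0)$ for every polynomial $p$ of degree less than $m$. A proximal point is in general not a polynomial in the stepsize. However, extrapolation to stepsize zero becomes exact once we integrate over the query point. Fix a smooth radial probability density $\rho$ supported in $\ball$, and let $\rho_s(x)=s^{-m}\rho(x/s)$.

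\begin{lemma}\label{lem:extrapolation}
For every Lipschitz convex $\phi$ and every smooth $\psi$ with compact support:
\[
\sum_{i=1}^m\frac{\omega_i}{\gamma_i}\int\big[\psi(\prox_{\gamma_i\phi}(z))-\psi(z)\big]\,dz=\int\phi(x)\,\Delta\psi(x)\,dx .
\]
\end{lemma}
\begin{proof}
Suppose first that $\phi$ is smooth with Lipschitz gradient. By \eqref{eq:steiner}, the $i$th integral equals $\int\psi\,(\det(I+\gamma_i\nabla^2\phi)-1)\,dx$. The polynomial $\lambda\mapsto(\det(I+\lambda\nabla^2\phi)-1)/\lambda$ has degree less than $m$ and constant term $\Delta\phi$. So the left side is $\int\psi\,\Delta\phi=\int\phi\,\Delta\psi$.

For a general $B$-Lipschitz $\phi$, apply this to $\phi*\rho_s$ and let $s\to0$. These functions are $B$-Lipschitz and converge uniformly to $\phi$, so their proximal points converge. The integrands on the left are uniformly bounded and vanish at distance more than $\gamma_iB$ from the support of $\psi$. Dominated convergence completes the proof.
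\end{proof}

\noindent The lemma gives access to the Laplacian of the objective. To recover a gradient, take $0<\delta\le1$ and $W=1/\delta$, and define:
\[
V(x)=x\int_\delta^W\rho_s(x)\,\frac{ds}s,\qquad Q=\big(W+B\max_i\gamma_i\big)\ball .
\]
The field $V$ is smooth and supported in $W\ball$. From $\operatorname{div}(x\rho_s(x))=-s\,\partial_s\rho_s(x)$ we get $\operatorname{div}V=\rho_\delta-\rho_W$. As $V$ is radial, its Jacobian is symmetric, and therefore:
\begin{equation}\label{eq:V}
\Delta V=\nabla\operatorname{div}V=\nabla\rho_\delta-\nabla\rho_W .
\end{equation}

\begin{algorithm}[E-SPP]\label{alg:espp}
Let $x_0=0$ and $\eta>0$. At iteration $t$, draw independently $i$ uniformly from $\{1,\dots,m\}$ and $z$ uniformly from $x_t+Q$. Query $p=\prox_{\gamma_if(\cdot,\xi_t)}(z)$ and set:
\[
v_t=\frac{m\,\omega_i\vol(Q)}{\gamma_i}\big[V(x_t-p)-V(x_t-z)+\rho_W(x_t-z)(z-p)\big],\qquad x_{t+1}=\Pi_{R\ball}(x_t-\eta v_t),
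\]
where $\Pi$ is the Euclidean projection. Return $\hat x_T=\frac1T\sum_{t<T}x_t$.
\end{algorithm}

\begin{theorem}[Any $m$ stepsizes suffice]\label{th:upper}
Let Assumption \ref{as:problem} hold, and let $\delta=T^{-1/(4m+2)}$ and $\eta=\delta^{4m+1}$. There is $C$, depending only on $m,\gamma_1,\dots,\gamma_m,B,R$ and $\rho$, such that E-SPP satisfies:
\[
\E[F(\hat x_T)-F^*]\le C\,T^{-1/(4m+2)}\qquad\forall\,T\ge1 .
\]
\end{theorem}
\begin{proof}
Condition on $x_t$ and on $\phi=f(\cdot,\xi_t)$. Let $\phi^{\gamma}$ be the Moreau envelope of $\phi$. It satisfies $\nabla\phi^\gamma(z)=(z-\prox_{\gamma\phi}(z))/\gamma$ and $0\le\phi-\phi^\gamma\le\gamma B^2/2$. Since $\|z-p\|\le\gamma_iB$, the bracket in $v_t$ vanishes for $z\notin x_t+Q$, so we may integrate it over all of $\R^m$. Apply Lemma \ref{lem:extrapolation} to the components of $V(x_t-\cdot)$. With \eqref{eq:V} and $\sum_i\omega_i=1$ we get:
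\begin{align*}
\E[v_t\mid x_t,\xi_t]&=\nabla(\phi*\rho_\delta)(x_t)-\nabla(\phi*\rho_W)(x_t)+\sum_i\omega_i\nabla(\phi^{\gamma_i}*\rho_W)(x_t)\\
&=\nabla(\phi*\rho_\delta)(x_t)+\sum_i\omega_i\big((\phi^{\gamma_i}-\phi)*\nabla\rho_W\big)(x_t).
\end{align*}
The last sum has norm at most $C_1\delta$, because $\|\nabla\rho_W\|_{L^1}=\delta\|\nabla\rho\|_{L^1}$. The function $\phi*\rho_\delta$ is convex and within $B\delta$ of $\phi$, and $\|x_t-x^*\|\le2R$. Hence:
\[
\E[F(x_t)-F^*]\le\E\ip{v_t}{x_t-x^*}+2(B+C_1R)\delta .
\]
Next, $\|V\|\le\|\rho\|_\infty\int_\delta^Ws^{-m}ds\le2\|\rho\|_\infty\delta^{-m}$ and $\vol(Q)=\mathcal O(\delta^{-m})$, so $\|v_t\|\le C_2\delta^{-2m}$. Summing the inequalities $\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta\ip{v_t}{x_t-x^*}+\eta^2\|v_t\|^2$ gives:
\begin{equation}\label{eq:regret}
\frac1T\sum_{t<T}\ip{v_t}{x_t-x^*}\le\frac{R^2}{2\eta T}+\frac\eta2\max_t\|v_t\|^2 .
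\end{equation}
For our parameters the right side is at most $(R^2+C_2^2)\delta/2$. The claim follows from the convexity of $F$.
\end{proof}

\noindent Theorems \ref{th:lower} and \ref{th:upper} together give the threshold.

\begin{corollary}[Necessary and sufficient condition for convergence]\label{cor:threshold}
For all $m\ge1$ and $B,R>0$, we have $\lim_{T\to\infty}\risk_T(m,\Gamma,1)=0$ if and only if $|\Gamma|\ge m$.
\end{corollary}

\begin{remark}
E-SPP serves to locate the threshold and is not meant as a practical method. We have not optimized its exponent. However, Theorem \ref{th:exponent} shows that the order $1/m$ of the exponent is unavoidable when the stepsizes are bounded away from zero.
\end{remark}

\subsection{Constant stepsize revisited}
On the real line a constant stepsize suffices, by Corollary \ref{cor:threshold}. For $m\ge2$ and $R\ge\gamma B$, Theorem \ref{th:lower} gives $\risk_T(m,\{\gamma\},1)\ge c\gamma B^2$ for all $T$, with an absolute constant $c>0$. So the second term of \eqref{eq:nec} has the optimal order already in the plane. The next theorem gives the corresponding statement under quadratic growth.

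\begin{theorem}[Size of the noise dominated region]\label{th:growth}
Let $m\ge3$, let $B,\gamma,\mu>0$ satisfy $\gamma\mu\le1$, and let $g(x)=\frac\mu2\|x\|^2$. There are $\{\gamma\}$-indistinguishable $f^\pm$ with $B$-Lipschitz samples such that, with $x^\pm$ the minimizer of $F^\pm$, every $(\{\gamma\},1)$-method satisfies:
\[
\max_\pm\E\|\hat x_T-x^\pm\|^2\ge\frac14\|x^+-x^-\|^2\ge c\,\frac{\gamma B^2}{\mu}\qquad\forall\,T\ge1,
\]
where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
The first inequality follows from Lemma \ref{lem:twopoint}. For the second, it suffices to treat $m=3$, $\gamma=1$, $B=6$ and $0<\mu\le1$. The general case follows by using $\gamma\mu$ in place of $\mu$ and rescaling as in Lemma \ref{lem:twopoint}, with $\lambda=\gamma$ and $a=\gamma B/6$.

Let $A=\operatorname{diag}(\sqrt\mu,1,1)$. We use Lemma \ref{lem:cofactor} with $n=1$ and:
\[
\phi_0=h_1\circ A,\qquad\phi_1=(h_1+b)\circ A,\qquad\phi_2=(h_1-b)\circ A .
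\]
The measures $\pi_1=N_{12}$ and $\pi_2=-N_{11}$ are supported in $A^{-1}\ball\times A\ball$, so all sample gradients lie in $2A\ball$. By \eqref{eq:steiner}, $Z\le4(5/2)^3\vol(\ball)/\det A$. Moreover:
\[
D=(b\circ A)*(\nu_{11}+\nu_{12})=(\det A)^{-1}(b*\chi_\mu)\circ A,
\]
where:
\[
\chi_\mu=\det(I+A^2+A\nabla^2b\,A)+\det(I+A^2-A\nabla^2b\,A)-2\det(I+A^2).
\]
The function $\chi_\mu$ is supported in $\ball$ and is defined also for $\mu=0$. It depends continuously on $\mu\in[0,1]$ in the uniform norm, and $\chi_\mu(0)=2\epsilon_0^2(1+5\mu)>0$. So $\|b*\chi_\mu\|_\infty$ is positive and continuous on $[0,1]$. It follows that $\|F^+-F^-\|_\infty\ge c_1$ for an absolute constant $c_1>0$. Also, $F^+=F^-$ outside $2A^{-1}\ball$.

Consider the difference of conjugates $\Psi=(F^+)^*-(F^-)^*$. It is differentiable because $F^\pm$ are strongly convex, and biconjugation gives $\|\Psi\|_\infty\ge c_1$. For $x\in2A^{-1}\ball$ we have $\mu x\in2A\ball$, and so $\nabla F^-(x)\in4A\ball$. Hence, if $v\notin4A\ball$, the solution of $\nabla F^-(x)=v$ lies in the open set outside $2A^{-1}\ball$, where $F^+=F^-$. This gives $\Psi(v)=0$.

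From any point of $4A\ball$, the boundary can be reached by changing the first coordinate by at most $4\sqrt\mu$. Starting at a maximizer of $|\Psi|$, the mean value theorem yields $\bar v\in4A\ball$ with $\|\nabla\Psi(\bar v)\|\ge c_1/(4\sqrt\mu)$. Subtract $\ip{\bar v}x$ from all samples. The new samples are $6$-Lipschitz, and the new minimizers are $x^\pm=\nabla(F^\pm)^*(\bar v)$. Therefore $\|x^+-x^-\|^2=\|\nabla\Psi(\bar v)\|^2\ge c_1^2/(16\mu)$.
\end{proof}

\noindent These problems belong to the class studied in \cite{Nec}. They have quadratic growth with constant $\mu$, and since $\|\mu x^*\|\le B$, they satisfy \eqref{eq:sbg} with $L=4\mu$ and $\mathcal B^2=8B^2$. SPG, with a gradient step on the quadratic and a proximal step on the sampled term, is a $(\{\gamma\},1)$-method. For $\gamma\mu\le1/4$, the bound in \cite[Section 2.3]{Nec} gives $\limsup_t\E\|x_t-x^*\|^2\le16\gamma B^2/\mu$. By Theorem \ref{th:growth}, for $m\ge3$ no $(\{\gamma\},1)$-method improves this by more than a constant factor.

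\section{Dimension-free accuracy with several calls per sample}
We now allow $k$ calls per sample and any set $\Gamma$ with smallest element $\gamma$, for instance $\Gamma=[\gamma,\infty)$. Define $\theta_0=0$ and $\theta_j=\big(1+\sqrt{1+4\theta_{j-1}^2}\big)/2$. Then $\theta_j^2-\theta_j=\theta_{j-1}^2$ and $(j+1)/2\le\theta_j\le j$ for $j\ge1$. The following scheme computes an approximate subgradient of each sample, by running G\"uler's method \cite{Gul} on its conjugate.

\begin{algorithm}\label{alg:k}
Let $x_0=0$ and $\eta=R/(B\sqrt T)$. At iteration $t$, set $u_0=w_0=0$ and compute for $j=1,\dots,k$:
\begin{align*}
p_j&=(1-\theta_j^{-1})u_{j-1}+\theta_j^{-1}w_{j-1},& d_j&=\prox_{\gamma f(\cdot,\xi_t)}(x_t+\gamma p_j)-x_t,\\
u_j&=p_j-d_j/\gamma,& w_j&=w_{j-1}-2\theta_jd_j/\gamma .
\end{align*}
Then set $x_{t+1}=x_t-\eta u_k$. Return $\hat x_T=\frac1T\sum_{t<T}x_t$.
\end{algorithm}

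\noindent For $k=1$ this is SPP with a relaxation parameter. The potential function in the next proof is the known one for G\"uler's method \cite{BarTayBac}.

\begin{theorem}[Dimension-free upper bound]\label{th:kupper}
Under Assumption \ref{as:problem}, Algorithm \ref{alg:k} satisfies:
\[
\E[F(\hat x_T)-F^*]\le\frac{BR}{\sqrt T}+\frac{\gamma B^2}{4\theta_k^2}.
\]
\end{theorem}
\begin{proof}
Let $\phi=f(\cdot,\xi_t)$, $v\in\partial\phi(x_t)$ and $H(u)=\phi(x_t)+\phi^*(u)-\ip u{x_t}$, so that $H(v)=0$. Since $u_j\in\partial\phi(x_t+d_j)$, we have $\|u_j\|\le B$ and $d_j\in\partial H(u_j)$. Add the subgradient inequalities from $u_j$ to $u_{j-1}$ and to $v$, with weights $\theta_{j-1}^2$ and $\theta_j$ (the first is omitted for $j=1$):
\begin{align*}
\theta_j^2H(u_j)-\theta_{j-1}^2H(u_{j-1})&\le\ip{d_j}{\theta_j^2u_j-\theta_{j-1}^2u_{j-1}-\theta_jv}
=\theta_j\ip{d_j}{w_{j-1}-v}-\frac{\theta_j^2}{\gamma}\|d_j\|^2\\
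&=\frac\gamma4\big(\|w_{j-1}-v\|^2-\|w_j-v\|^2\big).
\end{align*}
Summing over $j$ gives $H(u_k)\le\gamma B^2/(4\theta_k^2)$. By Fenchel's inequality, $\phi(x_t)-\phi(x^*)\le\ip{u_k}{x_t-x^*}+H(u_k)$. It remains to take expectations and apply \eqref{eq:regret} with $v_t=u_k$.
\end{proof}

\noindent For the lower bound we place all information about the minimizer in one affine piece of the conjugate of the sample, and hide it behind $k$ random pieces. Revealing one random piece per call is a standard device \cite{NemYud,WooSre}. Here the pieces are drawn again for each sample, so progress on one sample does not help with the next.

Fix integers $n,d\ge2$, levels $\ell_1>\dots>\ell_{k+1}=\ell>0$ and numbers $a_1,\dots,a_k>0$. Put $c_j=\ell_j/a_j$ and $s=\ell/R$. We write $x=(y,z_1,\dots,z_k)\in\R^n\times(\R^d)^k$ and use dual variables:
\[
u=(q,u_1,\dots,u_k)\in U:=s(\Sigma_n-n^{-1}\mathbf 1)\times c_1\ball\times\dots\times c_k\ball,
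\]
where $\Sigma_n$ is the unit simplex and $\mathbf 1$ is the vector of ones. A sample $\xi=(e_1,\dots,e_k)$ consists of independent uniform unit vectors in $\R^d$. For $1\le j\le k$ and $1\le i\le n$ let:
\[
H_j(u)=\ell_j-a_j\ip{e_j}{u_j},\qquad G_i(u)=(1-1/n)\ell-Rq_i .
\]
On $U$ we have $H_j\ge0$ and $0\le G_i\le\ell$. We define $n$ problems and $k$ truncations by:
\begin{align*}
f^i(x,\xi)&=\max_{u\in U}\big\{\ip ux-\max(H_1(u),\dots,H_k(u),G_i(u))\big\},\\
\tilde f_j(x,\xi)&=\max_{u\in U}\big\{\ip ux-\max(H_1(u),\dots,H_j(u))\big\}.
\end{align*}
In the \emph{truncated run} of a method, the $j$th call on each sample is answered using $\tilde f_j$. By Moreau's decomposition, the answer to the query $(x,\lambda)$ is $x-\lambda u$, where $u$ is the unique solution of:
\begin{equation}\label{eq:dual}
\min_{u\in U}\ \frac\lambda2\|u\|^2-\ip ux+\max(H_1(u),\dots,H_j(u)).
\end{equation}
For $\lambda\ge\gamma$, the optimality conditions of \eqref{eq:dual} give, for $1\le l\le k$:
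\begin{equation}\label{eq:kkt}
\Lambda_lu_l=z_l+\beta_la_le_l,\qquad\Lambda_l\ge\gamma,\quad\beta_l\in[0,1],\quad\beta_l=0\text{ if }l>j .
\end{equation}
We say that the call is \emph{good} if this solution satisfies $H_j(u)\ge\max(H_{j+1}(u),\dots,H_k(u),\ell)$.

\begin{lemma}\label{lem:hide}
Let $s^2+\sum_jc_j^2\le B^2$. Then each $f^i$ satisfies Assumption \ref{as:problem}. If with probability at least $p$ all calls in the truncated run of a method are good, then its expected error on some $f^i$ is at least $p(1-1/n)\ell$.
\end{lemma}
\begin{proof}
The samples are $B$-Lipschitz because $U\subset B\ball$. At $z=(z_1,\dots,z_k)=0$ it is optimal to take $u_j=c_je_j$, which makes all $H_j$ zero. With $\mathbf 1_i$ the $i$th coordinate vector, this gives:
\[
f^i((y,0),\xi)=h(y+R\mathbf 1_i)-(1-1/n)\ell,\qquad h(y):=s\Big(\max_ly_l-\frac1n\sum_ly_l\Big)\ge0 .
\]
The objective $F^i$ is convex. It is even in $z$, because $\xi$ and $-\xi$ have the same law. So $F^i(y,z)\ge F^i(y,0)$, and $(-R\mathbf 1_i,0)$ is a minimizer. Bounding the maximum in $h$ from below by its $i$th entry, we get for every $x$:
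\begin{equation}\label{eq:average}
\frac1n\sum_{i=1}^n\big(F^i(x)-\min F^i\big)\ge\frac1n\sum_{i=1}^nh(y+R\mathbf 1_i)\ge(1-1/n)\ell .
\end{equation}
Adding the omitted pieces to the maximum in \eqref{eq:dual} can only increase the objective, and for a good call it leaves the value at the solution unchanged. A good call therefore has the same answer for $\tilde f_j$ as for every $f^i$. Use the same samples and seed in all runs. When all calls are good, induction shows that the $n$ true runs coincide with the truncated run, and \eqref{eq:average} applies to their common output.
\end{proof}

\begin{theorem}[Matching lower bound]\label{th:klower}
Let $\Gamma\subset[\gamma,\infty)$ and $0<\alpha<1$. If $R\ge\gamma B/\sqrt\alpha$ and $m\ge70k^3\alpha^{-2}\log(2k^2T/\alpha)$, then:
\[
\risk_T(m,\Gamma,k)\ge(1-\alpha)^4\,\frac{\gamma B^2}{4\theta_k^2}.
\]
Consequently, if $\min\Gamma=\gamma$, then $\displaystyle\lim_{R\to\infty}\lim_{T\to\infty}\sup_m\risk_T(m,\Gamma,k)=\frac{\gamma B^2}{4\theta_k^2}$.
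\end{theorem}
\begin{proof}
Take $n=d=\lceil32k^2\alpha^{-2}\log(2k^2T/\alpha)\rceil$, so that $n+kd\le m$ and $1/n\le\alpha$. Choose:
\[
\ell=(1-\alpha)^2\frac{\gamma B^2}{4\theta_k^2},\qquad
\ell_{j+1}=\Big(1-\frac1{2\theta_j}\Big)\ell_j,\qquad
a_j^2=\frac{(1-\alpha)\gamma\ell_j}{2\theta_j}.
\]
Since $2\theta_j\ell_j=4\theta_j^2\ell_{j+1}-4\theta_{j-1}^2\ell_j$, we have:
\[
\sum_jc_j^2=\frac{\sum_j2\theta_j\ell_j}{(1-\alpha)\gamma}=\frac{4\theta_k^2\ell}{(1-\alpha)\gamma}=(1-\alpha)B^2 .
\]
Also $s^2\le\alpha B^2$ by the condition on $R$, so Lemma \ref{lem:hide} applies.

Let $\epsilon=\alpha/(4k)$. We claim that the $j$th call on a sample is good whenever its query satisfies:
\begin{equation}\label{eq:orth}
|\ip{z_l}{e_l}|\le\epsilon\|z_l\|\qquad(l=j,\dots,k).
\end{equation}
For $l>j$, \eqref{eq:kkt} shows that $u_l$ is a multiple of $z_l$. Thus $H_l(u)\le(1+\epsilon)\ell_l\le(1+\epsilon)\ell_{j+1}$, and also $\ell\le\ell_{j+1}$. For $l=j$, \eqref{eq:kkt} gives $\|z_j\|\le\Lambda_jc_j+a_j$, and then:
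\[
\ip{u_j}{e_j}\le\frac{\epsilon\|z_j\|+a_j}{\Lambda_j}\le\epsilon c_j+\frac{(1+\epsilon)a_j}\gamma .
\]
Using $\theta_j\le k$, we obtain:
\[
H_j(u)-(1+\epsilon)\ell_{j+1}\ge(1-\epsilon)\ell_j-(1+\epsilon)\Big(\frac{a_j^2}\gamma+\ell_{j+1}\Big)=\ell_j\Big(\frac{(1+\epsilon)\alpha}{2\theta_j}-2\epsilon\Big)\ge0,
\]
which proves the claim.

In the truncated run, the $j$th query on a sample is independent of the vectors $e_j,\dots,e_k$ of that sample. For a fixed $z$ and a uniform unit vector $e\in\R^d$, the probability of $|\ip ze|>\epsilon\|z\|$ is at most $2\exp(-d\epsilon^2/2)$ \cite[Lemma 2.2]{Bal}. Hence \eqref{eq:orth} fails at some call with probability at most $2k^2T\exp(-d\epsilon^2/2)\le\alpha$. Lemma \ref{lem:hide} now gives the lower bound. The limit follows from it and from Theorem \ref{th:kupper}.
\end{proof}

\noindent For $k=1$ the limit is $\gamma B^2/4$, which is half of the corresponding term in \eqref{eq:nec}. For large $R$, improving on it by any fixed factor requires a number of samples exponential in $m$, however many stepsizes above $\gamma$ are available. The same construction shows that the exponent in Theorem \ref{th:upper} has the right order.

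\begin{theorem}[Lower bound on the rate in a fixed dimension]\label{th:exponent}
If $\Gamma\subset[\gamma,\infty)$, $m\ge4$ and $R\ge\gamma B$, then:
\[
\risk_T(m,\Gamma,1)\ge\frac{\gamma B^2}{1152}\,T^{-2/(m-3)}\qquad\forall\,T\ge1 .
\]
\end{theorem}
\begin{proof}
Take $k=1$, $n=2$, $d=m-2$ and $\epsilon=\frac16T^{-1/(m-3)}$. Let $c_1=B/2$, $a_1=\gamma c_1/2$, $\ell_1=\gamma B^2/8$ and $\ell=\epsilon^2\ell_1$. Then $s\le B/2$, so Lemma \ref{lem:hide} applies.

If a call is not good, then $\ip{u_1}{e_1}>(1-\epsilon^2)c_1$. The component of $u_1$ orthogonal to $e_1$ then has norm at most $\sqrt2\epsilon c_1$. By \eqref{eq:kkt}, $\ip{z_1}{e_1}\ge\Lambda_1c_1/4$, while the component of $z_1$ orthogonal to $e_1$ has norm at most $\sqrt2\epsilon\Lambda_1c_1$. So $z_1\ne0$, and the angle between $z_1$ and $e_1$ is acute with sine at most $6\epsilon$.

A spherical cap of angular radius $\vartheta\le\pi/2$ in $\R^d$ has probability:
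\[
\frac12\cdot\frac{\int_0^{\sin^2\vartheta}t^{(d-3)/2}(1-t)^{-1/2}dt}{\int_0^1t^{(d-3)/2}(1-t)^{-1/2}dt}\le\frac12\sin^{d-1}\vartheta,
\]
as the substitution $t=t'\sin^2\vartheta$ shows. Since $z_1$ is independent of $e_1$, all calls are good with probability at least $1-\frac T2(6\epsilon)^{m-3}=\frac12$. Lemma \ref{lem:hide} gives the lower bound $\ell/4$, which is the stated value.
\end{proof}

\medskip
\noindent\textbf{Conclusions}: For methods that observe one proximal point per sample and nothing else, the error terms of the constant stepsize analysis in \cite{Nec} come from missing information, and not only from variance. On Lipschitz convex problems in $\R^m$, exactly $m$ distinct stepsizes are needed to remove them. With $k$ calls per sample and smallest stepsize $\gamma$, the best limiting accuracy that is uniform in the dimension and the radius is $\gamma B^2/(4\theta_k^2)$. We have not determined the number of stepsizes needed in a fixed dimension when $k\ge2$, or the exact exponent between those of Theorems \ref{th:upper} and \ref{th:exponent}.

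\end{document}
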